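# ProtoDraw: Estimating and Sampling Prototypes in Almost Linear Time, with the Optimal Ratio 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting $k$ prototypes out of $n$ source points to represent a target distribution takes about $nk$ similarity comparisons. We ask what can be done with $n^{1+o(1)}$ comparisons, roughly one scan of the source set, for arbitrary $k$ and an arbitrarily large target set. Within this budget our algorithm, ProtoDraw, estimates the value of the best $k$ prototypes with ratio $1/2$ and any fixed additive error. It can also draw a single prototype, in such a way that $k$ independent runs, sharing neither messages nor random bits, produce a set with the same guarantee. We prove that $1/2$ is the exact threshold for both tasks: ratio $1/2+\zeta$ requires $nk^{\Omega(\zeta)}$ comparisons. At ratio $0.61$, which is below the greedy ratio $1-1/e$, estimating the value already requires $nk^{1-o(1)}$ comparisons. The lower bounds are unconditional. All results also apply to maximum coverage with membership queries.

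## 1 Introduction

Prototypes are actual data points chosen to stand for a larger population. On large datasets, the main cost of choosing them is the evaluation of similarities. The ProtoBandit algorithm of Roy Chaudhuri, Jawanpuria and Mishra (2022) makes this cost independent of the size of the target set. At fixed accuracy, it selects $k$ of $n$ sources with ratio close to $1-1/e$ using $\tilde O(k^3n)$ comparisons. Its authors ask for tighter bounds and for distributed algorithms.

We study whether the dependence on $k$ can be removed as well. It cannot if one machine must output all $k$ prototypes, but two basic tasks do not require this. The first is to find out how well $k$ prototypes can represent the target, for instance in order to choose $k$ or to compare source datasets. The second is to let each of $k$ isolated workers produce one prototype. We determine exactly which approximation ratios these tasks admit at almost linear cost.

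**Problem setup.** An instance consists of a source set $\mathcal S$ of size $n$, a target set $\mathcal T$ with a probability vector $q$, similarities $Z\in[0,1]^{\mathcal T\times\mathcal S}$, and an integer $1\le k\le n$. Put
$$f(\mathcal M)=\sum_{v\in\mathcal T}q_v\max_{i\in\mathcal M}Z_{vi},\qquad \mathrm{OPT}=\max_{|\mathcal M|\le k}f(\mathcal M).$$
An algorithm may sample targets from $q$, and reading one entry of $Z$ is one *comparison*. Its *cost* is the expected number of comparisons in one run on a worst-case instance.

- An *$(\alpha,\nu)$-estimator* outputs a number in $[\alpha\,\mathrm{OPT}-\nu,\ \mathrm{OPT}]$ with probability at least $2/3$.
- An *$(\alpha,\nu)$-sampler* outputs one source. The set $\mathcal M$ of outputs of $k$ independent runs must satisfy $\mathbb E f(\mathcal M)\ge\alpha\,\mathrm{OPT}-\nu$.

Binary similarities give maximum coverage. Taking $\mathcal T=\mathcal S$ and $Z=1-\mathrm{dist}$ gives $k$-medoids, with the similarity objective used by ProtoBandit.

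**The $nk$ baseline.** By Hoeffding's inequality and a union bound, $O(\nu^{-2}k\log n)$ sampled targets preserve the value of every $k$-set to within $\nu$. So $O(\nu^{-2}nk\log n)$ comparisons suffice for nearly optimal selection. Conversely, let each of $k$ targets be similar to just one random source. Finding that source takes $\Omega(n)$ comparisons per target. Hence selection at any constant ratio costs $\Omega(nk)$ when $k=o(n)$, and estimation costs $\Omega(n)$.

**Our contributions.**

1. For all $\nu,\gamma>0$, we give a $(1/2,\nu)$-estimator and a $(1/2,\nu)$-sampler of cost $O_{\nu,\gamma}\big(n\,(n/k)^{\gamma}\big)$ (Theorems 5 and 6).
2. For every $\zeta>0$, small enough $\nu$, large $k$ and $n\ge k^2$, every $(1/2+\zeta,\nu)$-estimator or sampler has cost at least $nk^{\zeta/3}$ (Theorem 9).
3. For every $\gamma>0$, estimation with ratio $0.61$ has cost at least $nk^{1-\gamma}$ once $n$ is a large enough power of $k$ (Theorem 10).

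Taking $k=\lfloor\sqrt n\rfloor$ in the second result gives our main conclusion.

> For both estimation and sampling, cost $n^{1+o(1)}$ is achievable for all $k$ and every fixed $\nu>0$ **if and only if $\alpha\le1/2$.**

## 2 Related work

**Prototype selection.** SPOTgreedy (Gurumoorthy et al., 2021) maximizes $f$ greedily using the whole matrix. BanditPAM (Tiwari et al., 2020) and ProtoBandit estimate greedy gains by sampling. Kehne (2026) and Neoh et al. (2026) study maximum coverage from sampled elements. All of these output a complete solution. For general instances, we know of no earlier estimator with cost $o(nk)$ at any constant ratio.

**Sublinear estimation.** Near-linear estimators are known for metric facility location with uniform opening costs, when every point may be opened (Bădoiu et al., 2005). They are also known for matching size (Behnezhad, 2021, building on Yoshida et al., 2009). The first result uses the triangle inequality, and the second uses the fact that conflicts between edges are pairwise. Neither is available here, since a source may become redundant only through the joint effect of many others.

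For set cover, Indyk et al. (2018) and Mitrović et al. (2026) work with adjacency lists. Mahabadi et al. (2024) estimate a related quantity with $\tilde O(n^{5/3})$ membership queries. For general submodular functions given by a value oracle, estimation is essentially as hard as selection (Peng and Rubinstein, 2025).

**Ideas we build on.** The single-threshold argument for ratio $1/2$ is from Badanidiyuru et al. (2014). Recursive tests with growing sampling rates and early stopping were used for matching by Kapralov et al. (2020), at the loss of a large constant factor. Saving rounds through large multiplicative steps is due to Bar-Yehuda et al. (2017). Our tests are designed to combine these ideas with no loss in the ratio and no bound on how much a source covers.

The nested shape of our first hard instance follows the streaming lower bound of Feldman et al. (2020). Layers of decreasing degree appear in matching lower bounds (Behnezhad et al., 2023). The second hard instance includes a coverage gadget in the style of Feige (1998), hidden by the local indistinguishability arguments of Bogdanov et al. (2002) and Benabbas et al. (2012).

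## 3 ProtoDraw: An Almost Linear Algorithm

### 3.1 A Fractional Objective

An *item* is a random pair $\omega=(v,u)$, with $v\sim q$ and $u$ uniform in $[0,1)$. Source $i$ *covers* $\omega$ if $Z_{vi}>u$, which one comparison decides. Then $f(\mathcal M)$ is the probability that some member of $\mathcal M$ covers $\omega$.

For $x\in\mathbb R_{\ge0}^{\mathcal S}$, write $|x|=\sum_ix_i$ and $x(\omega)=\sum_{i\text{ covers }\omega}x_i$. Define
$$F(x)=\mathbb E\big[1-e^{-x(\omega)}\big],\qquad g_i(x)=\partial_iF(x)=\mathbb E\big[\mathbf 1\{i\text{ covers }\omega\}\,e^{-x(\omega)}\big].$$
The function $F$ is concave and nondecreasing, with $F(0)=0$. Each *gain* $g_i$ is convex and nonincreasing.

Suppose $|y|=k$ and $\mathcal M$ consists of $k$ independent draws from $y/k$. Then $\mathcal M$ misses $\omega$ with probability $(1-y(\omega)/k)^k\le e^{-y(\omega)}$. Therefore
$$\mathrm{OPT}\ \ge\ \mathbb Ef(\mathcal M)\ \ge\ F(y).\tag{1}$$

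Given a threshold $\tau$, we seek a vector $x$ that earns about $\tau$ per unit of mass and leaves no gain much above $\tau$. This vector is never stored. It is defined by the probabilities with which sources survive a sequence of random tests.

### 3.2 Elimination Tests

Fix $\epsilon\in(0,1/10]$, an integer $L\ge8$, and $\tau\in[\epsilon/k,1/k]$. Set
$$\delta=\frac{\epsilon}{L},\qquad\eta=\frac{\epsilon}{L^2},\qquad m=\Big\lceil\frac3{\epsilon^2}\ln\frac1\delta\Big\rceil,\qquad D=\frac{1000\,m}{\delta},$$
$$b=\Big\lceil\frac{4L}{\epsilon}\ln\frac1\eta\Big\rceil,\qquad s=\Big\lceil\log_L\frac1\tau\Big\rceil,\qquad R=b+\Big\lceil\log_{L/2}\frac{n}{k\,\epsilon^{b+2}}\Big\rceil .$$
The *levels* are $\ell=-s,\dots,R$. Level $\ell$ has sampling rate $t_\ell=\epsilon L^\ell/\tau$. Its weight is $w_\ell=L^\ell$ for $\ell\le0$ and $w_\ell=D^\ell$ for $\ell\ge0$. Put $\bar w_\ell=\sum_{j=-s}^\ell w_j$, so that $\bar w_\ell\le2w_\ell$.

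**Algorithm 1 (subroutines).** Every call uses fresh randomness.

- $\mathrm{Survive}_\ell(i)$: Run $\mathrm{Test}_1(i),\dots,\mathrm{Test}_\ell(i)$ in order, and return false at the first failure. Otherwise return true. For $\ell\le0$ there are no tests.
- $\mathrm{Hit}_\ell(\omega,c)$: Draw $\mathrm{Poisson}(c\,t_\ell)$ uniform sources, one at a time. Call $\mathrm{Survive}_\ell$ on each one that covers $\omega$, and return true as soon as one survives. Otherwise return false.
- $\mathrm{Free}_\ell(\omega)$: Call $\mathrm{Hit}_j(\omega,1)$ for $j=-s,\dots,\ell$ in order, and return false at the first hit. Otherwise return true.
- $\mathrm{Test}_{\ell+1}(i)$, for $0\le\ell<R$: Pass if at least one of the following three trials succeeds.
  1. *Coin.* Succeed with probability $\delta$.
  2. *Coarse.* Draw $\mathrm{Poisson}(\eta/\tau)$ items, one at a time. For each item $\omega$ covered by $i$, choose a level $j\le\ell$ with probability $w_j/\bar w_\ell$, and *count* $\omega$ if $\mathrm{Free}_{j-1}(\omega)$ is true. Stop and succeed at the first counted item.
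  3. *Fine.* Draw $\mathrm{Poisson}(m/\tau)$ items, one at a time. *Count* $\omega$ if $i$ covers it, $\mathrm{Free}_\ell(\omega)$ is true, and $\mathrm{Hit}_\ell(\omega,L)$ is false. Check these conditions in order, moving to the next item when one fails. Stop and succeed once the count reaches $(1+\epsilon)m$.

  A coarse or fine trial is *aborted*, and fails, if it is about to exceed $D^{\ell+1}/(2\tau)$ comparisons, including those of nested calls.

The recursion is well founded, and $\mathrm{Test}_\ell$ never makes more than $D^\ell/\tau$ comparisons.

Each level samples $L$ times as many sources as the previous one, and costs $D=O_\epsilon(L\log L)$ times as much. A large $L$ therefore brings the exponent of the total cost close to $1$. The three trials make such large steps possible. The fine trial prevents overshooting, by measuring the gain as if all current survivors advanced. The coin ensures that every search ends quickly. The coarse trial handles sources that once had a very large gain, for which the fine trial is too expensive.

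Let $p_i^\ell$ be the probability that $\mathrm{Test}_\ell(i)$ passes, with $p_i^\ell=1$ for $\ell\le0$. Define the deterministic vectors
$$a_i^\ell=\frac{t_\ell}{n}\prod_{j\le\ell}p_i^j,\qquad x^\ell=\sum_{j=-s}^{\ell}a^j,\qquad x^{-s-1}=0,\qquad x=x^R .$$
Then
$$a_i^{\ell+1}=L\,p_i^{\ell+1}a_i^\ell\le La_i^\ell.\tag{2}$$
By Poisson thinning, $\mathrm{Hit}_\ell(\omega,c)$ is false with probability $e^{-c\,a^\ell(\omega)}$. Hence $\mathrm{Free}_\ell(\omega)$ is true with probability $e^{-x^\ell(\omega)}$. If we ignore the abort rule of $\mathrm{Test}_{\ell+1}(i)$ itself, its coarse and fine trials count an item with respective probabilities
$$h_i^\ell=\frac1{\bar w_\ell}\sum_{j=-s}^{\ell}w_j\,g_i(x^{j-1}),\qquad\phi_i^\ell=g_i(x^\ell+La^\ell).$$

**Lemma 1.** For every $\omega$ and every $c\le L$, the expected number of comparisons of $\mathrm{Hit}_\ell(\omega,c)$ is at most $V_\ell:=3w_\ell/(\delta\tau)$.

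*Proof.* Comparing the drawn sources with $\omega$ costs at most $Lt_\ell\le w_\ell/(\delta\tau)$ in expectation. Whenever a drawn source begins $\mathrm{Test}_j$, the coins alone carry it through all remaining tests with conditional probability $\delta^{\ell-j+1}$, and this ends the call. So the expected number of drawn sources that begin $\mathrm{Test}_j$ is at most $\delta^{-(\ell-j+1)}$. Since $D\delta\ge2$, the tests cost at most
$$\sum_{j=1}^\ell\delta^{-(\ell-j+1)}\frac{D^j}{\tau}\le\frac{2w_\ell}{\delta\tau}.\qquad\blacksquare$$

**Lemma 2.** Let $0\le\ell<R$, and abbreviate $p=p_i^{\ell+1}$, $h=h_i^\ell$, $\phi=\phi_i^\ell$. Then $p\ge\delta$, and:

(a) if $\phi\le\tau$, then $p\le2\delta+\eta h/\tau$;

(b) if $h\ge\tau/\eta$, or if $\phi\ge\max\{h/2,\ (1+2\epsilon)\tau\}$, then $p\ge1/2$.

*Proof.* The coin gives $p\ge\delta$. First ignore the abort rule of this test, keeping those of the nested tests. The coarse trial succeeds with probability $1-e^{-\eta h/\tau}$. The fine trial succeeds when a $\mathrm{Poisson}(m\phi/\tau)$ variable is at least $(1+\epsilon)m$. By Chernoff bounds, this has probability at most $\delta$ if $\phi\le\tau$, and at least $1-\delta$ if $\phi\ge(1+2\epsilon)\tau$. Aborting only lowers $p$, so (a) follows.

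For (b), it suffices to show that the relevant trial is aborted with probability at most $1/10$. In either trial, an item causes a call to $\mathrm{Hit}_j(\omega,1)$ with probability at most $g_i(x^{j-1})$. It causes a call to $\mathrm{Hit}_\ell(\omega,L)$ with probability at most $g_i(x^{\ell-1})$. By Lemma 1, the expected cost of an item is at most
$$1+2\sum_{j\le\ell}g_i(x^{j-1})V_j\ \le\ 1+\frac{12D^\ell h}{\delta\tau}.$$

Let $N$ be the number of items processed. We apply Wald's identity to the count and then to the cost. In the coarse trial, $\mathbb EN\le\eta/\tau$ and $h\,\mathbb EN\le1$. In the fine trial, $\mathbb EN\le m/\tau$ and $\phi\,\mathbb EN\le2m$, so $h\,\mathbb EN\le4m$ when $h\le2\phi$. In both cases the expected cost is at most
$$\frac{49mD^\ell}{\delta\tau}<\frac1{10}\cdot\frac{D^{\ell+1}}{2\tau}.$$
Markov's inequality finishes the proof. ∎

### 3.3 Quality of the Implicit Solution

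We first show that the mass of $x$ is paid for by its value.

**Lemma 3.** $\tau|x|\le F(x)+9\epsilon$.

*Proof.* Concavity gives $\langle a^j,g(x^j)\rangle\le F(x^j)-F(x^{j-1})$, and therefore
$$\sum_j\langle a^j,g(x^j)\rangle\le F(x)\le1.\tag{3}$$
By (2) and (3), and because $|a^{-s}|=t_{-s}\le\epsilon$,
$$\sum_j\langle a^j,g(x^{j-1})\rangle\le\epsilon+L\le1.5L .$$
Since $a^\ell\le L^{\ell-j}a^j$ for $j\le\ell$, we obtain
$$\sum_{\ell=0}^{R-1}\langle a^\ell,h^\ell\rangle\le\sum_j\langle a^j,g(x^{j-1})\rangle\sum_{\ell\ge\max\{j,0\}}\frac{L^{\ell-j}w_j}{w_\ell}\le3L.\tag{4}$$
Here the inner sum is geometric, with first term $1$ and ratio $L/D\le1/2$.

For every $i$ and $0\le\ell<R$, we claim that
$$\tau a_i^{\ell+1}\le a_i^{\ell+1}g_i(x^{\ell+1})+2\epsilon\tau a_i^\ell+\eta L\,a_i^\ell h_i^\ell .$$
If $\phi_i^\ell>\tau$, the first term suffices, since $g_i(x^{\ell+1})\ge\phi_i^\ell$ by (2). Otherwise the last two terms suffice, by (2) and Lemma 2(a).

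Sum over $i$ and $\ell$, apply (3) and (4), and add $\tau|x^0|\le2\epsilon$. This gives
$$\tau|x|\le F(x)+2\epsilon\tau|x|+5\epsilon.$$
In particular $\tau|x|<2$, and substituting this on the right proves the lemma. ∎

Next we show that a source whose gain stays high is held back at only boundedly many levels.

**Lemma 4.** $\mathrm{OPT}\le F(x)+k\tau+5\epsilon$.

*Proof.* We first prove that $g_i(x)\ge(1+4\epsilon)\tau$ implies $x_i\ge1/\epsilon$. Fix such an $i$, drop it from the notation, and put $g^\ell=g_i(x^\ell)$. For $0\le\ell\le R$,
$$h^\ell\ge g^{\ell-1}\ge g^\ell\ge(1+4\epsilon)\tau .$$
The number $h^{\ell+1}$ is an average of $h^\ell$ and $g^\ell$ that puts weight at least $1/2$ on $g^\ell$. Hence
$$h^\ell-h^{\ell+1}\ge(h^\ell-g^\ell)/2\ge0.$$
Convexity of $c\mapsto g_i(x^\ell+ca^\ell)$ on $[-1,L]$ gives $g^\ell-\phi^\ell\le L(g^{\ell-1}-g^\ell)$. Combining these facts,
$$h^\ell-\phi^\ell\le(L+1)(h^\ell-g^\ell)\le4L\,(h^\ell-h^{\ell+1}).\tag{5}$$

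Call $\ell\in\{0,\dots,R-1\}$ *slow* if $p^{\ell+1}<1/2$. Since $(1-\epsilon)(1+4\epsilon)\ge1+2\epsilon$, Lemma 2(b) shows that a slow level has $h^\ell<\tau/\eta$ and $\phi^\ell<(1-\epsilon)h^\ell$. By (5), it also has
$$h^{\ell+1}\le\Big(1-\frac{\epsilon}{4L}\Big)h^\ell.$$
The sequence $h^\ell$ is nonincreasing and stays above $\tau$, so at most $b$ levels are slow.

By (2), $a_i^\ell$ is multiplied by at least $L\delta=\epsilon$ at a slow level, and by at least $L/2$ at every other level. As $a_i^0\ge\epsilon k/n$, the choice of $R$ gives
$$x_i\ge a_i^R\ge\frac{\epsilon k}{n}\,\epsilon^b\,(L/2)^{R-b}\ge\frac1\epsilon .$$

Now let $\mathcal M^*$ be optimal. Then
$$\mathrm{OPT}\le F(x)+\mathbb E\big[\mathbf 1\{\mathcal M^*\text{ covers }\omega\}e^{-x(\omega)}\big].$$
Items covered by a source with $x_i\ge1/\epsilon$ contribute at most $e^{-1/\epsilon}\le\epsilon$ to the expectation. Every other member of $\mathcal M^*$ contributes at most $g_i(x)<(1+4\epsilon)\tau$. Since $k\tau\le1$, the lemma follows. ∎

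### 3.4 Estimation and Sampling

Write $x^{(\tau)}$ for the vector $x$ defined with threshold $\tau$.

**Algorithm 2 (ProtoDraw).** Given $\nu\in(0,1]$ and $L$, set $\epsilon=\nu/18$.

1. For each $\tau\in\{r\epsilon/k:r=1,\dots,\lfloor1/\epsilon\rfloor\}$, run $\mathrm{Free}_R$ on $\lceil\epsilon^{-2}\ln(2/\epsilon)\rceil$ independent items. Let $\hat F_\tau$ be the fraction of false answers.
2. Let $\tau^*$ maximize $\min\{\hat F_\tau,k\tau\}$, and let $U$ be the maximum.
3. *To estimate,* return $U-10\epsilon$.
4. *To sample,* use the threshold $\tau^*$. Repeatedly draw a level $\ell$ with probability proportional to $t_\ell$, together with a uniform source $i$, until $\mathrm{Survive}_\ell(i)$ is true. Return $i$.

**Theorem 5 (Correctness of ProtoDraw).** For every $L\ge8$, ProtoDraw is a $(1/2,\nu)$-estimator and a $(1/2,\nu)$-sampler.

*Proof.* Put $y^{(\tau)}=kx^{(\tau)}/|x^{(\tau)}|$. If $|x^{(\tau)}|\le k$, monotonicity gives $F(y^{(\tau)})\ge F(x^{(\tau)})$. Otherwise concavity and Lemma 3 give $F(y^{(\tau)})\ge kF(x^{(\tau)})/|x^{(\tau)}|\ge k\tau-9\epsilon$. Thus
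$$F(y^{(\tau)})\ge\min\{F(x^{(\tau)}),k\tau\}-9\epsilon .$$

By Hoeffding's inequality, with probability at least $1-\epsilon$ every $\hat F_\tau$ is within $\epsilon$ of $F(x^{(\tau)})$. Assume this event. Some threshold satisfies $|k\tau-\mathrm{OPT}/2|\le\epsilon$, and for it Lemma 4 gives $\hat F_\tau\ge\mathrm{OPT}/2-7\epsilon$. Together with (1), this yields
$$\mathrm{OPT}\ \ge\ F(y^{(\tau^*)})\ \ge\ U-10\epsilon\ \ge\ \mathrm{OPT}/2-17\epsilon .$$
This proves the claim about estimation.

Given $\tau^*$, step 4 returns $i$ with probability proportional to $x_i^{(\tau^*)}$. So one complete run has output distribution $\bar y/k$, where $\bar y=\mathbb E\,y^{(\tau^*)}$. By (1) and Jensen's inequality, $k$ independent runs satisfy
$$\mathbb Ef(\mathcal M)\ge F(\bar y)\ge\mathbb EF(y^{(\tau^*)})\ge\mathrm{OPT}/2-18\epsilon .$$
In particular, the runs need not agree on the threshold. ∎

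**Theorem 6 (Number of similarity comparisons).** The cost of ProtoDraw is at most
$$e^{O_\nu(L\log^2L)}\cdot n\,(n/k)^{O_\nu(\log\log L/\log L)} .$$
For any $\gamma>0$, a suitable constant $L$ makes this $O_{\nu,\gamma}(n(n/k)^\gamma)$. For fixed $\nu$, the choice $L=8+\lceil\sqrt{\ln n}\rceil$ makes it $n^{1+o(1)}$ for all $k$.

*Proof.* By Lemma 1, a call to $\mathrm{Free}_R$ costs at most $2V_R$. In step 4, a source that begins $\mathrm{Test}_j$ is returned with probability at least $\delta^{R-j+1}$. The argument of Lemma 1 therefore bounds the cost of that step by $V_R$. Since $\tau\ge\epsilon/k$, the total cost is $O_\nu(LkD^R)$.

Write $D=(L/2)^{1+\gamma_L}$. Since $D/L=O_\nu(\log L)$, we have $\gamma_L=O_\nu(\log\log L/\log L)$. By the definition of $R$,
$$D^R\le D^{b+1}\big(\epsilon^{-b-2}\,n/k\big)^{1+\gamma_L}.$$
As $b=O_\nu(L\log L)$, the bound follows. ∎

If random variates take unit time, the running time exceeds this bound by a factor of $O(R+s)$, which is logarithmic in $n$. The algorithm stores only its recursion stack and the estimates $\hat F_\tau$.

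## 4 Lower Bounds

The symbols of Section 3 are reused below with new meanings. Asymptotics refer to $k\to\infty$, and "with high probability" means with probability $1-o(1)$. Similarities are binary, and $\mathcal T$ consists of $\lceil k\ln^2k\rceil$ equally weighted targets. The algorithm may be adaptive and computationally unbounded.

### 4.1 From Comparisons to Hidden Labels

Let $Y$ be a binary matrix with rows $\mathcal T$ and columns $E$, where $|E|\le k^{O(1)}$. Let $n\ge2|E|\ln^2k$ and $\beta=(\ln^2k)/n$. The *padding* of $Y$ has $n$ independent sources. For each $e\in E$, a source is a copy of column $e$ with probability $\beta$. With the remaining probability, which is at least $1/2$, it is the zero column. With high probability every column has a copy, so padding preserves $\mathrm{OPT}$.

**Lemma 7.** Let $X\in\{0,1\}^{\mathcal T\times E}$ and $E'\subseteq E$. Suppose each column of $X$ has at most $r$ ones, and each row has at most $\Delta$ ones in $E'$. Let $Y(\sigma)\le X$ be binary matrices indexed by label vectors $\sigma=(\sigma_v)_{v\in\mathcal T}$. Suppose row $v$ of $Y(\sigma)$ depends only on $\sigma_v$, and the columns outside $E'$ do not depend on $\sigma$.

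Then an algorithm making at most $Q$ comparisons on the padding of $Y(\sigma)$ can be simulated, for every $\sigma$, by reading at most $2\beta\Delta rQ$ labels in expectation.

*Proof.* The simulator knows $X$ and draws the padding itself. It reads $\sigma_v$ only when the algorithm compares $v$ with a copy of some $e\in E'$ that has $X_{ve}=1$.

Fix $\sigma$ and the algorithm's coins. Say that a copy of $e$ becomes *exposed* when it is first compared with a row $v$ having $X_{ve}=1$. At that moment, add the identity of $e$ to the history. Every history is an intersection of events that each concern one source, so the sources remain conditionally independent.

For an unexposed source, the conditioning event includes the possibility of being the zero column, and so has probability at least $1/2$. Thus each comparison exposes a copy of a column in $E'$ with probability at most $2\beta\Delta$. Each such copy causes at most $r$ labels to be read. ∎

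Call two distributions of label vectors *$K$-close* if, uniformly over decision trees that read at most $K$ labels, the resulting distributions of leaves have total variation distance $o(1)$. By Markov's inequality, a randomized procedure reading $o(K)$ labels in expectation then distinguishes them with advantage $o(1)$.

### 4.2 A Planted Union Looks Random

**Lemma 8.** Fix $c>0$, and let $k^{\Omega(1)}\le d\le\sqrt k$ and $N=\Theta(dk)$. Each target makes $d$ independent uniform *picks* among $N$ columns. *Plant* each column independently with probability $1-e^{-c/d}$. Let $\sigma_v$ indicate whether $v$ picked a planted column.

With high probability over the picks, the conditional distribution of $\sigma$ is $K$-close to independent $\mathrm{Bernoulli}(1-e^{-c})$ labels, where $K=\lfloor d/\ln^3k\rfloor$.

*Proof.* Fix a set $A$ of $K$ targets, and let $t$ count its picks that repeat an earlier pick of $A$. Then $t$ is dominated by $\mathrm{Bin}(Kd,Kd/N)$, whose mean is $O(d/\ln^6k)$. Hence $\Pr[t\ge d/\ln k]\le2^{-d/\ln k}$. There are $e^{O(d/\ln^2k)}$ choices of $A$. So with high probability $t<d/\ln k$ for all of them. Fix such picks.

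For a given $A$, at most $t$ columns receive more than one pick from $A$. Let $z_vd$ be the number of picks of $v$ that land on the other columns. Then $\sum_{v\in A}(1-z_v)\le2t/d$. For any $y\in\{0,1\}^A$, requiring that no repeated column be planted gives
$$\begin{aligned}\Pr[\sigma_A=y]&\ge e^{-ct/d}\prod_{y_v=0}e^{-cz_v}\prod_{y_v=1}(1-e^{-cz_v})\\&\ge e^{-ct/d}\Big(1-\frac{2t}d\Big)\prod_{y_v=0}e^{-c}\prod_{y_v=1}(1-e^{-c}).\end{aligned}$$
The second step uses $1-e^{-cz}\ge z(1-e^{-c})$ for $z\in[0,1]$.

We may assume that a decision tree always reads exactly $K$ distinct labels. Each leaf is then an event $\{\sigma_A=y\}$. Its probability is at least $1-o(1)$ times its probability under independent labels, which proves the lemma. ∎

### 4.3 Optimality of the Ratio 1/2

**Theorem 9 (Lower bound above 1/2).** For every $\zeta\in(0,1/2]$ there is $\nu>0$ such that, for all large $k$ and all $n\ge k^2$, every $(1/2+\zeta,\nu)$-estimator and every $(1/2+\zeta,\nu)$-sampler has cost at least $nk^{\zeta/3}$.

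In the construction, the columns form layers, and each target ignores all layers after its first *marked* layer. A planted solution reaches almost every target exactly at that layer. The best solution unrelated to the marks first reaches a target at an independent layer with the same distribution, so it is in time only about half the time. The marks are visible only through later layers, whose columns are much rarer.

*Proof.* **Construction.** Let $p=\lfloor1/\zeta\rfloor+1$ and $B=\lfloor k^{1/(2p-2)}\rfloor$. For $\ell=1,\dots,p-1$, put
$$d_\ell=B^{p-\ell},\qquad c_\ell=\ln\frac{p-\ell+1}{p-\ell},$$
so that $e^{-(c_1+\dots+c_\ell)}=1-\ell/p$. Define the concave function
$$G(\xi)=\frac1p\sum_{\lambda=1}^p\Big(1-\exp\Big(-\sum_{\ell\le\min\{\lambda,p-1\}}\xi_\ell\Big)\Big).$$
Direct substitution gives $G(c)=(1-\frac1p)(\frac12+\frac1p)$. Let $\kappa=\nabla G(c)/\langle\nabla G(c),c\rangle$. Its coordinates are positive and $\langle\kappa,c\rangle=1$. By concavity,
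$$\langle\kappa,\xi\rangle\le1\quad\Longrightarrow\quad G(\xi)\le G(c).\tag{6}$$

Layer $\ell$ has $N_\ell=\lceil\kappa_\ell kd_\ell\rceil$ columns, among which every target makes $d_\ell$ independent uniform picks. Let $X_{ve}$ indicate whether $v$ picked $e$. There are $O(k^{3/2})$ columns in all. With high probability each has $\Theta(\ln^2k)$ ones, which is an $O(1/k)$ fraction of the targets.

Each target has a mark $\sigma_v^\ell\in\{0,1\}$ for each layer. For $e$ in layer $\ell$, set
$$Y_{ve}=X_{ve}\prod_{j<\ell}(1-\sigma_v^j).$$
The instance is the padding of $Y$. For $0\le t\le p-1$, define the distribution $H_t$ as follows. In layers $\ell\le t$, the marks come from planting as in Lemma 8, with parameters $c_\ell$ and $d_\ell$. In layers $\ell>t$, they are independent $\mathrm{Bernoulli}(1-e^{-c_\ell})$ variables.

**Values.** Let $\lambda(v)$ be the first layer in which $v$ is marked, or $p$ if there is none. Under $H_{p-1}$, with high probability layer $\ell$ has $(1+o(1))\kappa_\ell c_\ell k$ planted columns. Condition on planted sets of these sizes. Then, under both $H_0$ and $H_{p-1}$, the rows are independent and $\lambda(v)$ is asymptotically uniform on $\{1,\dots,p\}$.

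The $(1+o(1))k$ planted columns cover every target with $\lambda(v)<p$. Discarding $o(k)$ of them loses value $o(1)$. So with high probability
$$\mathrm{OPT}\ge1-1/p-o(1)\quad\text{under }H_{p-1}.\tag{7}$$

Now fix a set $\mathcal M$ of at most $k$ unplanted columns, with $k_\ell$ of them in layer $\ell$. Put $\xi_\ell=k_\ell d_\ell/N_\ell$, so that $\langle\kappa,\xi\rangle\le1$. In layer $\ell$, a target picks no column of $\mathcal M$ with probability $e^{-\xi_\ell}+o(1)$. It is unmarked with probability $e^{-c_\ell}+o(1)$, and both events occur with probability $e^{-\xi_\ell-c_\ell}+o(1)$. These errors are uniform in $\mathcal M$, and different layers are independent. Thus $\mathcal M$ covers a target with probability $G(\xi)+o(1)$.

There are $e^{O(k\ln k)}$ sets $\mathcal M$ and at least $k\ln^2k$ independent rows. By (6), Hoeffding's inequality and a union bound, with high probability under both $H_0$ and $H_{p-1}$,
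$$f(\mathcal M)\le G(c)+o(1)\quad\text{for every set of at most }k\text{ unplanted columns.}\tag{8}$$
Under $H_0$ nothing is planted, so (8) bounds $\mathrm{OPT}$.

**Indistinguishability.** Consider an algorithm of cost less than $nk^{\zeta/3}$, and stop it after $Q=nB/\ln^8k$ comparisons. Since $B\ge\lfloor k^{\zeta/2}\rfloor$, this changes its output with probability $o(1)$.

To compare $H_{\ell-1}$ with $H_\ell$, condition on all picks and on the marks of the other layers. Apply Lemma 7 to the labels $\sigma^\ell$, with $E'$ the union of the layers after $\ell$. We may take $\Delta=2d_\ell/B$ and $r=O(\ln^2k)$. The simulator reads $O(d_\ell/\ln^4k)$ labels in expectation.

This is $o(d_\ell/\ln^3k)$, so by Lemma 8 the two output distributions differ by $o(1)$. Summing over the $p-1$ layers, the output distributions under $H_0$ and $H_{p-1}$ also differ by $o(1)$.

**Estimators.** Take $\nu=\frac12(1-\frac1p)(\zeta-\frac1p)>0$, so that
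$$\Big(\frac12+\zeta\Big)\Big(1-\frac1p\Big)-\nu=G(c)+\nu.$$
By (8), the output under $H_0$ is at most $G(c)+o(1)$ with probability at least $2/3-o(1)$. By (7), the output under $H_{p-1}$ is at least $G(c)+\nu-o(1)$ with probability at least $2/3-o(1)$. This contradicts indistinguishability.

**Samplers.** Call a column $e$ of layer $\ell$ *pure* if $\sigma_v^\ell=1$ whenever $X_{ve}=1$. Planted columns are pure. Under $H_0$, each mark equals $1$ with probability at most $1/2$, so with high probability no column is pure.

In each comparison of $H_{\ell-1}$ with $H_\ell$, the simulator can decide whether the output is a copy of a pure column by reading $O(\ln^2k)$ more labels. Hence, under $H_{p-1}$ too, a run outputs a copy of a pure column with probability $o(1)$.

So $k$ runs return $o(k)$ planted columns in expectation, each of value $O(1/k)$. By (8), $\mathbb Ef(\mathcal M)\le G(c)+o(1)$ under $H_{p-1}$. But (7) and the sampler's guarantee require $\mathbb Ef(\mathcal M)\ge G(c)+\nu-o(1)$, a contradiction. ∎

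### 4.4 The Greedy Ratio and $k$-Medoids

At the ratio of SPOTgreedy and ProtoBandit, estimation saves no power of $k$ over selection.

**Theorem 10 (Lower bound at 0.61).** For every $\gamma\in(0,1)$, all large $k$ and all $n\ge k^{\lceil2/\gamma\rceil+7}$, every $(0.61,\,10^{-3})$-estimator has cost at least $nk^{1-\gamma}$.

The proof is given in Appendix A.

Both lower bounds extend to metric $k$-medoids with $\mathcal T=\mathcal S$ and uniform weights, with a smaller $\nu$ and a constant-factor loss in cost. Given a hard instance and a small constant $\epsilon$, take its $n$ sources together with $\lceil n/(\epsilon|\mathcal T|)\rceil$ copies of each target. Put distance $1/2$ between $i$ and each copy of $v$ when $Z_{vi}=1$. Put distance $1$ between all other pairs of distinct points.

This is a metric on $O(n/\epsilon)$ points, and each distance is determined by at most one comparison. The original sources have total weight at most $\epsilon$, and so do any $k$ copies. The new objective is therefore within $2\epsilon$ of half the original value of the chosen sources, which gives the reduction.

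## 5 Conclusion and Future Work

About one scan of the source set suffices to estimate the value of the best $k$ prototypes, or to draw one of $k$ prototypes independently of the others, at ratio $1/2$. No larger ratio is possible at that cost.

These results identify a threshold and do not yet give a practical method: the constant in Theorem 6 is exponential in a power of $1/\nu$. It is open whether ratio $1/2$ can be reached with $n\cdot\mathrm{poly}(\log n,1/\nu)$ comparisons. The optimal exponent of $k$ for ratios between $1/2$ and $0.61$ is also open. Finally, our ratios concern the similarity objective $f$, and we make no claim about multiplicative approximation of the clustering cost $1-f$.

## References

- A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, A. Krause. Streaming submodular maximization: massive data summarization on the fly. KDD, 2014.
- M. Bădoiu, A. Czumaj, P. Indyk, C. Sohler. Facility location in sublinear time. ICALP, 2005.
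- R. Bar-Yehuda, K. Censor-Hillel, G. Schwartzman. A distributed $(2+\epsilon)$-approximation for vertex cover in $O(\log\Delta/\epsilon\log\log\Delta)$ rounds. J. ACM, 2017.
- S. Behnezhad. Time-optimal sublinear algorithms for matching and vertex cover. FOCS, 2021.
- S. Behnezhad, M. Roghani, A. Rubinstein. Local computation algorithms for maximum matching: new lower bounds. FOCS, 2023.
- S. Benabbas, K. Georgiou, A. Magen, M. Tulsiani. SDP gaps from pairwise independence. Theory of Computing, 2012.
- A. Bogdanov, K. Obata, L. Trevisan. A lower bound for testing 3-colorability in bounded-degree graphs. FOCS, 2002.
- U. Feige. A threshold of $\ln n$ for approximating set cover. J. ACM, 1998.
- M. Feldman, A. Norouzi-Fard, O. Svensson, R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. STOC, 2020.
- K. Gurumoorthy, P. Jawanpuria, B. Mishra. SPOT: a framework for selection of prototypes using optimal transport. ECML PKDD, 2021.
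- P. Indyk, S. Mahabadi, R. Rubinfeld, A. Vakilian, A. Yodpinyanee. Set cover in sub-linear time. SODA, 2018.
- M. Kapralov, S. Mitrović, A. Norouzi-Fard, J. Tardos. Space efficient approximation to maximum matching size from uniform edge samples. SODA, 2020.
- G. Kehne. Proportionality from sampled approvals. arXiv:2606.10446, 2026.
- S. Mahabadi, M. Roghani, J. Tarnawski, A. Vakilian. Sublinear metric Steiner tree via improved bounds for set cover. arXiv:2411.09059, 2024.
- S. Mitrović, S. Ramachandran, R. Rubinfeld, M. Singhal. Improved local computation algorithms for greedy set cover via retroactive updates. arXiv:2603.23715, 2026.
- T. Y. Neoh, N. Teh, J. Q. Chooi, P. W. Goldberg, M. Tambe. Efficient ensemble selection from binary and pairwise feedback. arXiv:2605.09588, 2026.
- B. Peng, A. Rubinstein. A near-linear query lower bound for submodular maximization. ICML, 2025.
- A. Roy Chaudhuri, P. Jawanpuria, B. Mishra. ProtoBandit: efficient prototype selection via multi-armed bandits. arXiv:2210.01860, 2022.
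- M. Tiwari, M. J. Zhang, J. Mayclin, S. Thrun, C. Piech, I. Shomorony. BanditPAM: almost linear time $k$-medoids clustering via multi-armed bandits. NeurIPS, 2020.
- Y. Yoshida, M. Yamamoto, H. Ito. An improved constant-time approximation algorithm for maximum matchings. STOC, 2009.

## Appendix A. Proof of Theorem 10

We keep the conventions of Section 4. Let $d$ be the prime $1009$, and put $c=\ln(5/4)$, $w=\lceil2/\gamma\rceil$ and $K=\lfloor k^{1-\gamma/2}\rfloor$. Define
$$G(\xi_1,\xi_2)=\tfrac15(1-e^{-\xi_1})+\tfrac45(1-e^{-\xi_1-\xi_2}),\qquad G(c,1)=\frac{21}{25}-\frac{16}{25e}<0.605 .$$
Let $\kappa$ be the gradient of $G$ at $(c,1)$, scaled so that $\kappa_1c+\kappa_2=1$. As in (6), the point $(c,1)$ maximizes $G$ subject to $\langle\kappa,\xi\rangle\le1$.

**Front layer.** There are $N=k^{w+6}$ columns with independent $\mathrm{Bernoulli}(\rho)$ entries, where $\rho=1/(\kappa_1k)$. Put $J=\lfloor c\kappa_1k\rfloor$. The marks $\sigma_v$ are of one of two kinds.

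- *Planted marks* indicate the union of $J$ front columns, drawn uniformly with replacement.
- *Random marks* are independent, with mean $1-(1-\rho)^J=1/5+o(1)$.

**Back layer.** There are $k_2=\lfloor\kappa_2k\rfloor$ variables. For each $a\in\mathbb F_d$, target $v$ picks an independent uniform variable $y_{v,a}$ and has a value $\psi_v(a)\in\mathbb F_d$. There is one column for each pair $(y,z)$ of a variable and a value. It covers $v$ if $\sigma_v=0$ and $(y_{v,a},\psi_v(a))=(y,z)$ for some $a$. The values are also of one of two kinds.

- *Planted values* are $\psi_v(a)=\chi(y_{v,a})+\mu_va+\mu_v'$, where all $\chi(y)$, $\mu_v$ and $\mu'_v$ are independent and uniform in $\mathbb F_d$.
- *Random values* are independent and uniform.

The instance is the padding of the two layers.

**The gap.** Suppose both marks and values are planted. Take the $J$ planted front columns and the $k_2$ columns $(y,\chi(y))$, which is at most $k$ columns in total. They cover every marked target. They also cover every unmarked target with $\mu_v\ne0$, because $\mu_va+\mu'_v$ then has a root. So $\mathrm{OPT}\ge0.999$ with high probability.

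Suppose both are random. Fix a set of at most $k$ columns, consisting of $\xi_1/\rho$ front columns and $\xi_2k_2$ back columns. Then $\langle\kappa,\xi\rangle\le1+o(1)$. The back columns miss an unmarked target with probability $(1-\xi_2/d)^d\ge e^{-\xi_2}-1/d$. So the set covers a target with probability at most $G(\xi)+1/d+o(1)$. The union bound used for (8) gives $\mathrm{OPT}\le0.606$ with high probability.

Since $0.61\cdot0.999-0.001>0.606$, an estimator distinguishes these two cases.

**Planted marks are $K$-close to random marks.** Fix a set $A$ of $K$ targets. The *trace* of a column is its set of ones in $A$. A given set $C\subseteq A$ is the trace with probability $\pi(C)=\rho^{|C|}(1-\rho)^{K-|C|}$, which is $\Omega(k^{-w})$ when $|C|\le w$.

For such $C$, Chernoff's bound shows that the fraction of front columns with trace $C$ is at least $(1-k^{-2})\pi(C)$, except with probability $e^{-\Omega(k^2)}$. There are at most $3^{|\mathcal T|}$ pairs $(A,C)$, so with high probability this holds for all of them. Fix such a front layer.

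For $u\in\{0,1\}^K$, let $\Phi(u)$ be the probability that $J$ independent traces drawn from $\pi$ all have size at most $w$ and have union $u$. This does not depend on $A$ or on its ordering. For both kinds of marks,
$$\Pr[\sigma_A=u]\ge(1-k^{-2})^J\,\Phi(u).$$
In a tree that reads exactly $K$ distinct marks, each answer string $u$ corresponds to one leaf. The two leaf distributions therefore share mass at least
$$(1-k^{-2})^J\sum_u\Phi(u)\ \ge\ (1-o(1))\big(1-J(K\rho)^{w+1}\big)=1-o(1).$$

**Planted values are $K$-close to random values.** Here the label of $v$ is the whole vector $\psi_v$. Within a set $A$ of $t\le K$ targets, call a pick *shared* if its variable occurs in another pick of $A$. If every target of $A$ has at least three shared picks, then at least $3t/2$ picks repeat an earlier one. The probability that such a nonempty set exists is at most
$$\sum_{t=1}^K\binom{|\mathcal T|}t2^{dt}\Big(\frac{dt}{k_2}\Big)^{3t/2}\le\sum_{t=1}^K\Big(O(\ln^2k)\sqrt{t/k}\Big)^t=o(1).$$

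Fix picks for which no such set exists. Then every nonempty $A$ with $|A|\le K$ contains a target $v$ with at most two shared picks. Condition on the pairs $(\mu,\mu')$ of the other targets, and on $\chi$ outside the unshared variables of $v$. This fixes the other labels in $A$.

The pair $(\mu_v,\mu'_v)$ makes the shared coordinates of $\psi_v$ uniform, and the remaining values of $\chi$ make its other coordinates independently uniform. By induction on $|A|$, any $K$ planted labels are exactly uniform and independent.

**Conclusion.** Consider an estimator of cost less than $nk^{1-\gamma}$, and stop it after $Q=nk^{1-\gamma}\ln k$ comparisons. This changes its output with probability $o(1)$. Starting from the fully random instance, first plant the values and then plant the marks. In each step, condition on the front layer, the picks, and the family of labels that is not being changed.

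Apply Lemma 7 with $E'$ the back layer. Let $X$ agree with the front layer, and set $X_{v,(y,z)}=1$ exactly when $v$ picks $y$. Then $\Delta\le d^2$, and $r=O(\ln^2k)$ with high probability. The simulator reads $O(k^{1-\gamma}\ln^5k)=o(K)$ labels in expectation. Each of the two steps therefore changes the output distribution by $o(1)$, which contradicts the gap. ∎
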